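# Exact and Independent Deletions Give the Same Block Capacity up to a Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three of the four upper bounds of Fertonani and Duman on the capacity $C(d)$ of the binary deletion channel are averages over one table. Its entry $f(L,R)$ is the capacity of the channel that keeps exactly $R$ of $L$ bits, at uniformly random positions. We ask how much a single entry says about $C$, and prove that $f(L,R)=L\,C(1-R/L)+O(\log^3L)$ uniformly in $R$. The previously known comparison leaves an error of order at least $\sqrt L$, and we show that no uniform estimate can have error $o(\log L)$. As a consequence, telling the transmitter, in addition to the receiver, how many bits of each $L$-bit block are deleted is worth $O(\log^3L)$ bits per block on average over $d$, and $o(\log^5L)$ bits for almost every $d$. We also prove that $C$ is continuously differentiable on $(0,1)$, which makes this gain $o(\sqrt L)$ for every $d\in(0,1)$. A separate short argument settles the conjecture of Fertonani and Duman on blocks with one deletion.

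## I. Introduction

The independent and identically distributed (IID) binary deletion channel removes each input bit with probability $d$ and outputs the surviving bits in order, without their positions. For an input $\mathbf X$ of $L$ bits with output $\mathbf Y$, let $F(L,d)=\max_{P(\mathbf X)}I(\mathbf X;\mathbf Y)$. The capacity is [1]
$$C(d)=\lim_{L\to\infty}F(L,d)/L ,$$
and it is not known for any $d\in(0,1)$.

Fertonani and Duman [2] bounded $C(d)$ by means of an auxiliary channel, now called the *exact* deletion channel. It keeps $R$ of its $L$ input bits, all choices of positions being equally likely. Its capacity $f(L,R)$ does not involve $d$, so it can be tabulated once. Their bounds $C_1$, $C_2$, and $C_3$ average this table along a diagonal, a column, and a row. In particular, $C_3$ results when a genie tells both terminals the number of deletions in each block. If only the receiver is told, the result is their fourth bound, $C_4=F(L,d)/L$. They observed that $C_3$ and $C_4$ approach each other as $L$ grows, and attributed this to the concentration of the number of deletions. The table was later extended in [3] and [4], and tighter numerical bounds have since been obtained by other methods [5].

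The exact channel was also used in [6] for small $d$. The closest earlier result is due to Dalai [7, Lemma 5], who showed that, for $d=1-R/L$ and $\epsilon>0$,
$$C(d+\epsilon)-2e^{-2\epsilon^2L}\le \frac{f(L,R)}{L}\le C(d-\epsilon)+2e^{-2\epsilon^2L}+\frac{\log(L+1)}{L}.$$
For fixed $d\in(0,1)$, this leaves $f(L,R)$ uncertain by at least order $\sqrt L$ bits, the size of the fluctuations in the number of deletions. Dalai also proved that $C$ is continuous and conjectured that it is convex. Rahmati and Duman [8] proved that $C(d)/(1-d)$ is non-increasing.

We ask whether the $\sqrt L$ uncertainty is real. Could an input designed for exactly $R$ surviving bits gain polynomially many bits over the best input for IID deletions? We have not found this question in the literature. The answer is no: there is an absolute constant $K$ such that, for all $L\ge2$ and $0\le R\le L$,
$$-K\log^2L\;\le\; f(L,R)-L\,C(1-R/L)\;\le\; K\log^3L. \tag{1}$$
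The middle term is at least $\frac14\log L-K$ when $L-R=\lfloor\sqrt L\rfloor$, so only the power of the logarithm can be improved in a uniform estimate.

We deduce that the untruncated bounds $C_1$, $C_2$, and $C_3$ with block parameter $n$ exceed $C$ by $O(n^{-1}\log^3n)$ on average over $d$, and by $o(n^{-1}\log^5n)$ for almost every $d$. We also prove that $C$ is continuously differentiable on $(0,1)$, which gives the rate $o(n^{-1/2})$ for every $d\in(0,1)$. These results are asymptotic and do not improve the numerical bounds.

The proof of (1) halves the block repeatedly. An optimal input gains little information from each halving, by the argument behind the lower bounds of [2]. Moreover, a sub-block of length $k$ sees almost the same deletion statistics in the two channels. Diaconis and Freedman [9] bounded this difference by $O(k/L)$ in total variation, and we use pointwise variants of their estimate. Since there are $L/k$ such sub-blocks, each scale contributes only a polylogarithmic error.

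Section II sets up the decomposition, and Sections III and IV prove the two sides of (1). Section V treats the derivative of $C$, and Section VI applies the results to the genie-aided bounds. Section VII proves Conjecture 2 of [2], and Section VIII concludes.

## II. A Multiscale Decomposition

We write $\log$ for the base-two logarithm. The letter $K$ denotes positive absolute constants, which may change from line to line. Let
$$p_d(k,r)=\binom kr(1-d)^rd^{k-r}.$$
We use the fact that $C$ is non-increasing and continuous [7], and the inequalities [2, Sections VI and VIII]
$$L\,C(d)\le F(L,d)\le L\,C(d)+H_L, \tag{2}$$
where $H_L\le\log(L+1)$ is the entropy of $p_d(L,\cdot)$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$ [10], so we also have $H_L\le\frac12\log L+K$. A non-negative integer random variable of mean $\lambda$ has entropy at most [10]
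$$g(\lambda)=\log(1+\lambda)+\lambda\log(1+1/\lambda).$$
The function $g$ is increasing and concave, with $g(0)=0$. It satisfies $g(\lambda)\le\log(e(1+\lambda))$, and $g(\lambda)\le\lambda\log(2e/\lambda)$ for $\lambda\le1$.

Deletion patterns are always independent of the input. A pattern is *exchangeable* if its distribution is invariant under permutations of the positions. This is the case for both the IID channel and the exact channel.

Fix an input distribution. For a block $v$ of consecutive positions, let $\mathbf X_v$ be its input, $\mathbf Y_v$ its output, and $V_v$ the length of $\mathbf Y_v$. Let $i_v(r)$ be the mutual information obtained by sending $\mathbf X_v$ through the exact channel that keeps $r$ bits. If $v$ is split into consecutive blocks $v'$ and $v''$, let $V'$ be the number of those $r$ bits that come from $v'$. We define the *splitting gain*
$$\delta_v(r)=E\big[i_{v'}(V')+i_{v''}(r-V')\big]-i_v(r).$$
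This function is determined by the input distribution. It is the same for all exchangeable patterns.

*Lemma 1:* We have $0\le\delta_v(r)\le|v|$, and every exchangeable pattern satisfies
$$I(\mathbf X_{v'};\mathbf Y_{v'})+I(\mathbf X_{v''};\mathbf Y_{v''})-I(\mathbf X_v;\mathbf Y_v)=E[\delta_v(V_v)].$$

Revealing $V'$ to the receiver cannot decrease the mutual information. Given $V'$, which is independent of the input, the two parts pass through independent exact channels. Their joint mutual information is therefore at most $i_{v'}(V')+i_{v''}(r-V')$, which gives $\delta_v\ge0$. The upper bound follows from $i_{v'}+i_{v''}\le|v|$. Finally, $V_v$ is a function of $\mathbf Y_v$ and is independent of the input, and given $V_v$ the surviving positions in $v$ are uniformly distributed. Thus $I(\mathbf X_v;\mathbf Y_v)=E[i_v(V_v)]$, and likewise for $v'$ and $v''$. ∎

Let $L\ge2$ and $J=\lceil\log L\rceil$. For $0\le j\le J$, the *blocks of depth $j$* are obtained by cutting $\{1,\dots,L\}$ at the points $\lfloor iL/2^j\rfloor$. There are $2^j$ of them, possibly empty, and for $j<J$ each is the union of two blocks of depth $j+1$. A block of depth $J$ has at most one position. A block of depth $j<J$ has a length $k$ such that
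$$1\le k<L2^{-j}+1<2L2^{-j}. \tag{3}$$

Consider an exchangeable pattern in which each bit is deleted with marginal probability $d$. Put $m=L\min(d,1-d)$ and $\lambda_j=m2^{-j}$. Summing over the blocks of depth $j$, define
$$S_j=\sum_vI(\mathbf X_v;\mathbf Y_v),\qquad \Delta_j=S_{j+1}-S_j=\sum_vE[\delta_v(V_v)]\ge0 .$$
Then $S_0=I(\mathbf X;\mathbf Y)$, whereas
$$S_J=(1-d)\sum_{i=1}^LH(X_i) \tag{4}$$
depends on the pattern only through $d$.

*Lemma 2:* Fix an exchangeable pattern, and let $S^*$ be the maximum of $S_0$ over the input distributions. Every input satisfies
$$S_j\le S^*+2^jg(\lambda_j),\qquad 0\le j\le J. \tag{5}$$
An input that achieves $S^*$ also satisfies
$$\Delta_j\le2^{j+1}g(\lambda_{j+1}),\qquad 0\le j<J. \tag{6}$$

Replace the input distribution by the product of its marginals on the blocks of depth $j$, and let $\mathbf V$ list the output lengths of these blocks. Given $\mathbf V$, the blocks have independent inputs and independent patterns. The new input therefore has $I(\mathbf X;\mathbf Y,\mathbf V)=S_j$, so that $S^*\ge S_j-H(\mathbf V)$. Describe each $V_v$ by the number of deleted bits if $d\le1/2$, and by the number of received bits otherwise. Concavity then gives
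$$H(\mathbf V)\le\sum_vg(|v|m/L)\le2^jg(\lambda_j),$$
which proves (5). Inequality (6) follows from $\Delta_j\le S_{j+1}-S_0$. ∎

Since $f(L,R)=L\,C(1-R/L)$ for $R\in\{0,L\}$, we assume through the proof of Theorem 2 that $0<R<L$. We set $D=L-R$ and $d=D/L$, so that $m=\min(R,D)$.

In a block of length $k$, the output length has distribution $p_d(k,\cdot)$ for the IID channel, and a hypergeometric distribution $q(k,\cdot)$ for the exact channel. On the support of the latter,
$$\rho(r)=\frac{q(k,r)}{p_d(k,r)}=\frac{\prod_{i=0}^{r-1}(1-i/R)\prod_{i=0}^{k-r-1}(1-i/D)}{\prod_{i=0}^{k-1}(1-i/L)}. \tag{7}$$

*Lemma 3:* For $1\le k\le L$ and $0\le r\le k$,
$$q(k,r)\le\Big(1-\frac{k-1}L\Big)^{-1}p_d(k,r).$$

Assume $q(k,r)>0$, and sort the $k$ fractions $i/R$ and $i/D$ in the numerator of (7) as $x_1\le\dots\le x_k$. At most $(Rx+1)+(Dx+1)$ of them lie in $[0,x]$, so $x_s\ge(s-2)/L$. The numerator is thus at most $\prod_{i=0}^{k-2}(1-i/L)$, which cancels all but the last factor of the denominator. ∎

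*Lemma 4:* If $1\le k\le L/4$, $1\le t\le m/8$, $0\le r\le k$, and $|r-kR/L|\le t$, then
$$p_d(k,r)\le e^{8t^2/m}\,q(k,r).$$

Write $z=r-kR/L$. Every $r\in\{0,\dots,k\}$ with $|z|\le t$ satisfies $r<R$ and $k-r<D$, so it lies in the support of $q(k,\cdot)$. For consecutive points of the support, (7) gives
$$\frac{\rho(r+1)}{\rho(r)}=\frac{1-k/L-z/R}{1-k/L+(z+1)/D}.$$
This ratio is at least one exactly when $z\le-R/L$. Hence $\rho$ attains its maximum at a point with $|z|<1$. The maximum is at least one, because both distributions sum to one.

When $|z|\le t$ and $|z+1|\le t$, the numerator and the denominator above are at least $1/2$ and differ by at most $2t/m$. Each such step changes $\ln\rho$ by at most $4t/m$. At most $2t$ steps separate the given $r$ from the maximizer, so $\ln\rho(r)\ge-8t^2/m$. ∎

## III. The Lower Bound on $f(L,R)$

In this section and the next, the superscripts "iid" and "ex" indicate the channel for which $S_j$ and $\Delta_j$ are evaluated, the input being the same. By (4), for $0\le j_0\le J$,
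$$S_{j_0}^{\rm iid}-S_{j_0}^{\rm ex}=\sum_{j=j_0}^{J-1}\big(\Delta_j^{\rm ex}-\Delta_j^{\rm iid}\big). \tag{8}$$

*Theorem 1:* For all $L\ge2$ and $0\le R\le L$,
$$f(L,R)\ge L\,C(1-R/L)-K\log^2L .$$

Choose an input that achieves $F(L,d)$. For $1\le j<J$, Lemma 3 and (3) bound the ratio $q/p_d$ by $(1-2^{-j})^{-1}\le1+2^{1-j}$. The splitting gains are non-negative, so (6) yields
$$\Delta_j^{\rm ex}-\Delta_j^{\rm iid}\le2^{1-j}\Delta_j^{\rm iid}\le4g(\lambda_{j+1}).$$
We now apply (5) to the exact channel, then (8) with $j_0=1$, and finally $S_1^{\rm iid}\ge F(L,d)$. This gives
$$f(L,R)\ge S_1^{\rm ex}-2g(\lambda_1)\ge F(L,d)-4\sum_{j=1}^Jg(\lambda_j).$$
Each of the $J$ terms is at most $K\log L$, and (2) completes the proof. ∎

## IV. The Upper Bound on $f(L,R)$

The opposite direction needs more care, because the binomial distribution has heavier tails than the hypergeometric one.

*Theorem 2:* For all $L\ge2$ and $0\le R\le L$,
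$$f(L,R)\le L\,C(1-R/L)+K\log^3L .$$

We may assume $L\ge3$. Put $\ell=\ln L\ge1$ and $A=14400$, and choose an input that achieves $f(L,R)$. By (2), it suffices to prove that $F(L,d)\ge f(L,R)-K\ell^3$.

If $m<A\ell^2$, then (4) and (5) already give
$$F(L,d)\ge S_J-2^Jg(\lambda_J)\ge f(L,R)-m\log(2e\,2^J/m)\ge f(L,R)-K\ell^3 .$$
We therefore assume $m\ge A\ell^2$. For $j<J$, let $u_j=\ln(e/\lambda_j)$ and
$$t_j=\begin{cases}4\big(\sqrt{\lambda_j\ell}+\ell\big),&\lambda_j\ge1,\\[2pt] 30\,\ell/u_j,&\lambda_j<1.\end{cases}$$
In the second case $1/L<\lambda_j<1$, so that $1<u_j\le2\ell$ and $t_j\ge15$. We need three properties of these thresholds.

First, for the IID channel and any block $v$ of depth $j$,
$$P\big(|V_v-E[V_v]|>t_j\big)\le2L^{-2}. \tag{9}$$
To see this, let $N$ count the deleted bits of $v$ if $d\le1/2$, and its received bits otherwise. This variable is binomial, with mean at most $2\lambda_j$ by (3). If $\lambda_j\ge1$, Bernstein's inequality bounds the probability in (9) by
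$$2\exp\Big(-\frac{t_j^2}{4\lambda_j+2t_j/3}\Big)\le2e^{-2\ell}.$$
If $\lambda_j<1$, the event requires $N>t_j$. Since $t_j\ge15>2e^2$, the Chernoff bound gives probability at most $(2e\lambda_j/t_j)^{t_j}\le e^{-u_jt_j}=L^{-30}$.

Second,
$$t_j^2\,g(\lambda_j)/\lambda_j\le K\ell^2. \tag{10}$$
For $\lambda_j\ge1$, this follows from $t_j^2\le32(\lambda_j\ell+\ell^2)$ and $g(\lambda_j)\le\min(K\ell,2\lambda_j)$. For $\lambda_j<1$, it follows from $g(\lambda_j)\le K\lambda_ju_j$ and $u_j>1$.

Third, let $j_0$ be the least integer with $2^{j_0}\ge A\ell$. We have $j_0\le J$ because $L\ge m\ge A\ell$. For $j_0\le j<J$,
$$t_j^2/m\le900\big(2^{-j}\ell+\ell^2/m\big)\le1/8 .$$
In particular, $1\le t_j\le m/8$. By (3), the blocks at these depths have length at most $L/4$, so Lemma 4 applies. Its factor satisfies $e^{8t_j^2/m}\le1+16t_j^2/m$.

Fix $j_0\le j<J$. We use Lemma 4 for the output lengths within $t_j$ of their mean. For the other output lengths we use (9) and $\delta_v\le|v|$. Summing over the blocks of depth $j$, we obtain
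$$\Delta_j^{\rm iid}-\Delta_j^{\rm ex}\le\frac{16t_j^2}{m}\Delta_j^{\rm ex}+\frac2L\le\frac{32\,t_j^2\,g(\lambda_j)}{\lambda_j}+\frac2L\le K\ell^2,$$
where the last two steps use (6) and (10). Equation (8) now gives
$$S_{j_0}^{\rm iid}\ge S_{j_0}^{\rm ex}-K\ell^3\ge f(L,R)-K\ell^3 .$$
Finally, (5) gives $F(L,d)\ge S_{j_0}^{\rm iid}-2^{j_0}g(\lambda_{j_0})$, and the subtracted term is at most $K\ell^2$. ∎

Theorems 1 and 2 prove (1). To show that a logarithmic error cannot be avoided, we use the expansion of Kanoria and Montanari [11], which implies that, as $d\to0$,
$$C(d)=1+d\log d-\big(\log(2e)-\beta\big)d+O(d^2),\qquad \beta=\sum_{l\ge1}2^{-l-1}\,l\log l. \tag{11}$$

*Proposition 1:* If $L\ge2$ and $D=\lfloor\sqrt L\rfloor$, then
$$f(L,L-D)-L\,C(D/L)\ge\tfrac14\log L-K .$$

Put $d=D/L$, and send independent uniform bits through the exact channel. The output is then uniform. If $M$ is the number of patterns that turn $\mathbf X$ into $\mathbf Y$, we get
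$$f(L,L-D)\ge L-D-\log\binom LD+E[\log M].$$
A deletion can be moved within its run without changing the output. Hence $M$ is at least the product of the lengths of the runs that suffer exactly one deletion.

The expected number of runs of length $l$ is at least $(L-l-1)2^{-l-1}$. Each suffers exactly one deletion with probability at least $ld(1-ld)$. Both quantities are also non-negative, so
$$E[\log M]\ge D\sum_{l\ge1}2^{-l-1}\,l\log l\,\Big(1-\frac{l+1}L-ld\Big)\ge\beta D-K .$$
Stirling's bound gives $\log\binom LD\le D\log(e/d)-\frac12\log D$. Since $Ld^2\le1$, comparison with (11) proves the claim. ∎

## V. The Derivative of the Capacity

The splitting gains also control the effect of changing $d$. In this section we fix $0<\gamma<1/2$, take $d,x\in[\gamma,1-\gamma]$, and let $K_\gamma$ denote constants that depend only on $\gamma$.

Let $\mu$ be the distribution of a two-sided stationary binary process. The set of such distributions is compact in the weak topology. Let $I_k(\mu,x)$ be the mutual information for $k$ consecutive input bits under IID deletions with probability $x$. It is a polynomial in $x$ whose coefficients are continuous in $\mu$. By Lemma 1 it is subadditive in $k$, so $I_k/k$ converges to its infimum, which is at most $C(x)$.

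We call $\mu$ *optimal at $d$* if $I_k(\mu,d)\ge kC(d)$ for all $k$. The set $\mathcal O$ of these pairs $(\mu,d)$ is closed, and hence compact. The reduction to stationary inputs is classical [1], [11]; we include the form that we need.

*Lemma 5:* For every $d$, some stationary input is optimal at $d$.

Concatenate independent words drawn from a distribution that achieves $F(N,d)$, and shift the result by a uniform offset in $\{0,\dots,N-1\}$. This gives a stationary input $\mu_N$.

For $N\ge2k$, the windows of length $k$ inside one word fall into $k$ classes, each of which tiles the word except for fewer than $2k$ positions. By Lemma 1, the mutual informations of the windows in a class sum to at least $F(N,d)-2k$. Concavity of mutual information in the input distribution then gives
$$I_k(\mu_N,d)\ge\frac kN\big(F(N,d)-2k\big)\ge kC(d)-\frac{2k^2}N .$$
Every limit point of $\mu_N$ is therefore optimal. ∎

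*Lemma 6:* There is a continuous function $s$ on $\mathcal O$ such that, for $(\mu,d)\in\mathcal O$ and $x\ne d$,
$$C(x)\ge C(d)+s(\mu,d)(x-d)-K_\gamma(x-d)^2\log^3\frac2{|x-d|}. \tag{12}$$

We omit $\mu$ from the notation. For $k=2,4,8,\dots$, let $\delta_k$ be the gain from splitting a block of length $k$ into halves, and put
$$\psi_k(x)=2I_{k/2}(x)-I_k(x)=\sum_rp_x(k,r)\,\delta_k(r).$$
Optimality and (2) give $\psi_k(d)\le2\log k$. For every power of two $n$,
$$\frac{I_n(x)}n=I_1(x)-\sum_{k=2,4,\dots,n}\frac{\psi_k(x)}k, \tag{13}$$
where $I_1$ is affine in $x$.

Suppose that $|x-d|\le(k\ln k)^{-1/2}$. With $z=k-r-kx$, differentiation gives
$$|\partial_xp_x(k,r)|\le K_\gamma|z|\,p_x(k,r),\qquad|\partial_x^2p_x(k,r)|\le K_\gamma(z^2+k)\,p_x(k,r).$$
By Hoeffding's inequality, the values of $r$ with $|z|>2\sqrt{k\ln k}$ have total probability at most $2k^{-8}$. Since $\delta_k\le k$, they contribute at most $K_\gamma$ in absolute value to $\psi_k'(x)$ and $\psi_k''(x)$. For the other values of $r$, the inequality $\ln y\le y-1$ gives
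$$\ln\frac{p_x(k,r)}{p_d(k,r)}\le\frac{(x-d)(k-r-kd)}{d(1-d)}\le K_\gamma .$$
Using $\delta_k\ge0$ and $\psi_k(d)\le2\log k$, we conclude that
$$|\psi_k'(x)|\le K_\gamma\sqrt k\,\log^{3/2}k,\qquad|\psi_k''(x)|\le K_\gamma\,k\log^2k. \tag{14}$$

Define
$$s(\mu,d)=I_1'(d)-\sum_{k=2,4,\dots}\psi_k'(d)/k .$$
By (14), the series converges uniformly on $\mathcal O$, so $s$ is continuous and bounded. It thus suffices to prove (12) when $\epsilon=|x-d|\le1/2$.

Let $n\ge2$ be the largest power of two with $n\ln n\le\epsilon^{-2}$. Then (14) holds between $d$ and $x$ for every $k\le n$. Taylor's theorem, applied to (13), gives
$$\frac{I_n(x)}n\ge C(d)+s(\mu,d)(x-d)-K_\gamma\,\epsilon\,\frac{\log^{3/2}n}{\sqrt n}-K_\gamma\,\epsilon^2\log^3n,$$
where the first error term accounts for the tail of the series defining $s$. By (2), we also have $C(x)\ge\big(I_n(x)-\log(n+1)\big)/n$. Our choice of $n$ ensures that $1/n\le K\epsilon^2\log n$ and $\log n\le K\log(2/\epsilon)$, and (12) follows. ∎

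To exclude corners in the graph of $C$, we need the slope $s(\mu,d)$ to be determined by $d$. The next lemma serves only this purpose. Its proof adapts Landau's argument against the coexistence of phases in one dimension [12]: a boundary at a random position gains more entropy than it costs.

*Lemma 7:* Two stationary inputs that are optimal at the same $d\in(0,1)$ coincide.

The value of $I_k$ for a mixture of two inputs differs from the corresponding mixture of values by at most one bit. Hence $\lim_kI_k/k$ is affine in $\mu$, and the optimal inputs form a compact face of the convex set of stationary inputs. If this face has more than one point, the Krein–Milman theorem provides two distinct ergodic optimal inputs $\mu$ and $\mu'$. We show that this contradicts (2).

We first check that their outputs differ. At deletion probability $x$, the probability that $h+1$ consecutive received bits form the word $\mathbf w$ is
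$$\nu_x(\mathbf w)=(1-x)^h\sum_{0=i_0<i_1<\dots<i_h}x^{i_h-h}\,\mu(X_{i_0}\cdots X_{i_h}=\mathbf w).$$
This function is analytic for $|x|<1$ and equals $\mu(\mathbf w)$ at $x=0$. Define $\nu_x'$ from $\mu'$ in the same way. If $\nu_d=\nu_d'$, then further deletions give $\nu_x=\nu'_x$ on $[d,1)$, and analytic continuation gives $\mu=\mu'$. We can therefore choose $\mathbf w$ and $\tau$ with $\nu_d(\mathbf w)>\tau>\nu_d'(\mathbf w)$.

Let $N=6n$, and let $T_1$ and $T_2$ be independent and uniform on $\{n+1,\dots,2n\}$ and $\{4n+1,\dots,5n\}$. Cut $\{1,\dots,N\}$ after $T_1$ and after $T_2$, and fill the three segments independently from $\mu$, $\mu'$, and $\mu$. Let $U_i$ be the number of received bits among the first $T_i$ input bits, and write $\mathbf T=(T_1,T_2)$ and $\mathbf U=(U_1,U_2)$. Since $\mathbf T\to\mathbf X\to\mathbf Y$ is a Markov chain,
$$I(\mathbf X;\mathbf Y)=I(\mathbf T,\mathbf X;\mathbf Y)\ge I(\mathbf X;\mathbf Y,\mathbf U\,|\,\mathbf T)+I(\mathbf T;\mathbf U)-H(\mathbf U|\mathbf Y). \tag{15}$$
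The first term on the right is at least $NC(d)$, by optimality on each segment. Each variable $T_i-\lfloor U_i/(1-d)\rfloor$ has variance $O(n)$, and hence entropy at most $\frac12\log n+O(1)$. As $H(\mathbf T)=2\log n$, the second term is at least $\log n-O(1)$.

To bound the third term, define for $0\le u\le|\mathbf Y|$
$$\Sigma(u)=\#\{j\le u:Y_j\cdots Y_{j+h}=\mathbf w\}-\tau u ,$$
and let $u_0=\lfloor3n(1-d)\rfloor$. With probability tending to one, $U_1<u_0<U_2$.

Read the output from either cut, in either direction, until the segment ends. Given $\mathbf T$, this is an initial portion of an infinite output sequence whose distribution depends on neither $n$ nor $\mathbf T$. An ergodic input and an independent IID pattern are jointly ergodic. The frequency of $\mathbf w$ along each of these four sequences therefore converges almost surely, to $\nu_d(\mathbf w)$ or to $\nu_d'(\mathbf w)$. The ends of the segments affect only $O(h)$ occurrences.

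Consequently, for every $\eta>0$ there is an integer $a$, independent of $n$, such that the following statements hold with probability at least $1-\eta$ for all large $n$:

- $\Sigma(u)<\Sigma(U_1)$ whenever $u\le u_0$ and $|u-U_1|>a$;
- $\Sigma(u)>\Sigma(U_2)$ whenever $u\ge u_0$ and $|u-U_2|>a$;
- $U_1<u_0<U_2$.

On this event, a maximizer of $\Sigma$ over $u\le u_0$ and a minimizer over $u\ge u_0$ locate $U_1$ and $U_2$ to within $a$. Thus
$$H(\mathbf U|\mathbf Y)\le1+2\log(2a+1)+2\eta\log(N+1).$$
With $\eta=1/8$, inequality (15) gives $F(N,d)\ge NC(d)+\frac34\log N-O(1)$. This contradicts (2), because $H_N\le\frac12\log N+K$. ∎

*Theorem 3:* The capacity $C$ is continuously differentiable on $(0,1)$. For every $0<\gamma<1/2$ and all distinct $d,x\in[\gamma,1-\gamma]$,
$$C(x)\ge C(d)+C'(d)(x-d)-K_\gamma(x-d)^2\log^3\frac2{|x-d|}. \tag{16}$$

By Lemmas 5 and 7, the compact set $\mathcal O$ is the graph of a map $d\mapsto\mu_d$. This map is therefore continuous, and so is $s(d)=s(\mu_d,d)$. Apply (12) once as written and once with $d$ and $x$ exchanged. As $x\to d$, we get
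$$s(d)(x-d)-o(|x-d|)\le C(x)-C(d)\le s(x)(x-d)+o(|x-d|).$$
Hence $C'=s$. Since $\gamma$ is arbitrary, the theorem follows. ∎

Dalai's convexity conjecture amounts to (16) without its last term. We do not prove that conjecture.

## VI. Discussion of the Genie-Aided Bounds

We index the bounds of [2] by a common parameter $n$, which in the notation of that paper is $D+1$ for $C_1$, $R+1$ for $C_2$, and $L$ for $C_3$ and $C_4$. For IID deletions with $0<d<1$, let $Z$ and $W$ be the positions of the $n$-th deleted bit and the $n$-th received bit. Let $V$ be the number of received bits among the first $n$. The bounds are
$$\begin{aligned}C_1(n,d)&=\frac dn\,E[f(Z-1,Z-n)],&\qquad C_2(n,d)&=\frac{1-d}n\,E[f(W-1,n-1)+1],\\ C_3(n,d)&=\frac1n\,E[f(n,V)],& C_4(n,d)&=\frac1n\,F(n,d).\end{aligned}$$
Here $C_1$ and $C_2$ are the full series, not the truncated versions used for computation. All four are at least $C(d)$, and $C_4\le C_3$ [2].

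A first consequence of (1) is that, uniformly in $d$,
$$C_3(n,d)=\sum_{R=0}^np_d(n,R)\,C(1-R/n)+O\Big(\frac{\log^3n}n\Big). \tag{17}$$
Up to this error, the third bound is the Bernstein polynomial of the capacity itself.

*Theorem 4:* Let $i\in\{1,2,3\}$ and $G_n(d)=n\,[C_i(n,d)-C(d)]\ge0$. Then:

(a) $\int_0^1G_n(x)\,\mathrm dx\le K\log^3n$ for all $n\ge2$;

(b) $G_n(d)=o(\log^5n)$ for almost every $d\in(0,1)$;

(c) $G_n(d)=o(\sqrt n)$ for every $d\in(0,1)$.

We begin with (a). For $i=3$, we have $\int_0^1p_x(n,R)\,\mathrm dx=1/(n+1)$. The sum in (17) thus integrates to the average of $C$ over the points $0,1/n,\dots,1$. By monotonicity, this average is at most $\int_0^1C+1/n$.

For $i=1,2$, put $a=n-1$. We have $P(Z=L+1)=d\,p_d(L,L-a)$ and $P(W=L+1)=(1-d)\,p_d(L,a)$. The beta integral gives
$$\int_0^1C_1=\sum_{L\ge a}\omega_L\,f(L,L-a),\qquad\int_0^1C_2=\sum_{L\ge a}\omega_L\,[f(L,a)+1],$$
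where $\omega_L=(n+1)/[(L+1)(L+2)(L+3)]$. Let $\varphi(x)=C(x)$ for $i=1$ and $\varphi(x)=C(1-x)$ for $i=2$. Theorem 2 gives
$$\int_0^1C_i\le\sum_{L\ge a}L\,\omega_L\,\varphi(a/L)+K\sum_{L\ge a}\omega_L\log^3(L+1).$$
The second sum is at most $Kn^{-1}\log^3n$. In the first sum,
$$L\,\omega_L\le\Big(1+\frac2a\Big)\Big(\frac aL-\frac a{L+1}\Big).$$
That sum is therefore at most $1+2/a$ times a Riemann sum of mesh $1/n$ for the monotone function $\varphi:[0,1]\to[0,1]$. It is thus at most $\int_0^1C+K/n$, which proves (a).

For (b), we note that $G_n$ is subadditive in $n$. Indeed, let $n=n_1+n_2$. Give both terminals the position of the $n_1$-th deleted bit if $i=1$, the position of the $n_1$-th received bit if $i=2$, or the number of received bits among the first $n_1$ if $i=3$. This cannot decrease the capacity of a block. It separates the block into two independent ones, distributed as those with parameters $n_1$ and $n_2$, so
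$$nC_i(n,d)\le n_1C_i(n_1,d)+n_2C_i(n_2,d).$$
The binary expansion of $n$ now gives $G_n\le\sum_{0\le j\le\log n}G_{2^j}$. By (a), the series $\sum_{j\ge1}G_{2^j}/j^5$ has a finite integral, so it converges for almost every $d$. Kronecker's lemma then proves (b).

For (c), fix $d$. Let $(\Lambda,\Theta)$ be the length and the number of deletions of the exact channel that appears in $C_i$. For $i=1,2,3$, this pair is $(Z-1,n-1)$, $(W-1,W-n)$, and $(n,n-V)$, respectively. In each case $\Lambda\ge n-1$ and $E[\Lambda]=O(n)$, and the variable $\xi=\Theta-d\Lambda$ has mean $O(1)$ and second moment $O(n)$.

By Theorem 3 and the boundedness of $C$, for every $\eta>0$ there is a constant $B$ such that, for all $x\in[0,1]$,
$$C(x)\le C(d)+C'(d)(x-d)+\eta|x-d|+B(x-d)^2 .$$
We substitute $x=\Theta/\Lambda$ and apply Theorem 2, whose error term is at most $K\Lambda^{1/3}$. This gives
$$E[f(\Lambda,\Lambda-\Theta)]\le C(d)E[\Lambda]+\eta\,E|\xi|+O(n^{1/3}).$$
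Since $\eta$ is arbitrary, the left side is at most $C(d)E[\Lambda]+o(\sqrt n)$. In the three cases $E[\Lambda]$ is at most $n/d$, $n/(1-d)$, and $n$, respectively, which proves (c). ∎

The value of the side information to the transmitter is $n(C_3-C_4)$ bits per block. Since $C\le C_4\le C_3$, this value obeys all three estimates of Theorem 4. For almost every $d$, it is much smaller than the $\sqrt n$ fluctuations in the number of deletions would suggest.

## VII. A Simple Inequality for One Deletion

The slopes of $C_2$ and $C_3$ at $d=0$ are governed by the coefficient $\tilde\alpha(L,1)=L-1-f(L,L-1)$. Conjecture 2 of [2] states that this coefficient is non-decreasing in $L$. The inequality was proved there when one length is a multiple of the other. The following argument is independent of the previous sections.

*Theorem 5:* For every $L\ge2$, we have $\tilde\alpha(L+1,1)>\tilde\alpha(L,1)$.

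We must show that $f(L+1,L)<f(L,L-1)+1$. Let $\mathbf A_0$ be an input that achieves $f(L+1,L)$. Obtain $\mathbf A_1$ from $\mathbf A_0$, and then $\mathbf A_2$ from $\mathbf A_1$, by one uniformly random deletion each. Then
$$f(L+1,L)=H(\mathbf A_1)-H(\mathbf A_1|\mathbf A_0),\qquad f(L,L-1)\ge H(\mathbf A_2)-H(\mathbf A_2|\mathbf A_1).$$
A random deletion maps uniform words to uniform words, so it cannot increase the divergence from the uniform distribution. This gives $H(\mathbf A_2)\ge H(\mathbf A_1)-1$.

Now condition on a value of $\mathbf A_0$ with run lengths $r_1,\dots,r_k$. Two single deletions produce the same word exactly when they fall in the same run. The conditional entropy of $\mathbf A_1$ is therefore the entropy of the probability vector $(r_i/(L+1))_i$.

Let $r_i'$ be the number of bits of run $i$ that remain in $\mathbf A_1$. The entropy of $\mathbf A_2$ given the value of $\mathbf A_1$ is at most that of $(r_i'/L)_i$, since the merging of two runs can only reduce it. Moreover, $E[r_i'/L]=r_i/(L+1)$. Strict concavity of entropy gives $H(\mathbf A_2|\mathbf A_1)<H(\mathbf A_1|\mathbf A_0)$, and hence the claim, unless $\mathbf A_0$ almost surely has a single run. In that case $f(L+1,L)\le1<f(L,L-1)+1$. ∎

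Since $\tilde\alpha(1,1)=\tilde\alpha(2,1)=0$, the conjecture holds for all lengths.

## VIII. Conclusions

Every entry $f(L,R)$ of the Fertonani–Duman table lies within $O(\log^3L)$ bits of $L\,C(1-R/L)$. The genie-aided bounds therefore converge at rate $1/n$, up to logarithmic factors, on average over $d$ and for almost every $d$. The same decomposition, combined with a switching argument, shows that $C$ is continuously differentiable on $(0,1)$.

Two questions remain open. The largest error in (1) has order between $\log L$ and $\log^3L$, and we have not determined the exact power. Also, we do not know whether the transmitter's gain is polylogarithmic for every $d$. By (2) and (17), this holds at a given $d$ exactly when the Bernstein polynomials of $C$ converge there at rate $1/n$ up to logarithmic factors.
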